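\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3.5cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\casc}{\texttt{C-DFF}}
\newcommand{\sr}{\texttt{SR-DFF}}
\newcommand{\true}{\texttt{true}}

\title{Short Proofs for Robust Learning with\\ Discriminative Feature Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Discriminative Feature Feedback} is an interactive protocol in which a
teacher responds to a wrong prediction with a feature that tells two examples
apart. The main mistake bound of \citet{Sabato23} for this protocol is
$m(m-1)+mk$, for a representation with $m$ components and $k$ exceptions.

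We prove this bound in two paragraphs, without lemmas. When the prediction
rules are placed in a fixed order, every rule that errs uses up either an
exception or a component. The bound requires a small correction to the original
algorithm, which can exceed it by $k$. The same way of counting yields shorter
proofs and smaller bounds for parameter-free learning and for components with
unique labels. For stochastic streams, we give a direct proof of convergence to
the exception rate, in which the dependence of the stream length on $m$ drops
from $m^4$ to $m^2$.
\end{abstract}

\section{Introduction}

A teacher who corrects a learner can often also say what the learner
overlooked. The Discriminative Feature Feedback model of \citet{DDRS18}
captures one form of such help. The learner supports each prediction with an
earlier example, and if the prediction is wrong, the teacher names a feature on
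which the two examples differ. If the domain consists of $m$ suitably separated
components, then $O(m^2)$ mistakes suffice, however many features there are.

\citet{Sabato23} studied teachers that depart from the protocol up to $k$ times.
The main mistake bound of that paper, its Theorem~1, is $m(m-1)+mk$. It is stated
for an algorithm called \sr, which creates, refines and deletes rules. The proof
follows the changing list of rules through four lemmas. It distinguishes valid
rules, rules created by exceptions, and rules that become corrupted during the
run, and it counts deleted and surviving rules separately.

In this work, we read the bound as the product $m\cdot(m-1+k)$: no rule errs
more than $m$ times, and no more than $m-1+k$ rules ever err. We write the
learner as a fixed sequence of initially identical rules, so that creation,
deletion and default predictions need no treatment of their own. A rule that
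accepts a whole component then hides it from all later rules. As a result, it
suffices to examine a single rule that never errs on an exception.

The printed theorem needs one correction. Its proof omits the mistakes that
create rules, and \sr\ can in fact make $k$ more mistakes than claimed. Our
algorithm keeps a feature that \sr\ discards, and attains the stated bound with
the stated constants. Our argument also gives a correct bound for \sr\ itself.

We simplify the other three guarantees of \citet{Sabato23} as well. The
parameter-free bound follows from the main proof by varying the lengths allowed
to the rules, which avoids nested doubling and saves a logarithm. For unique
labels, a deterministic algorithm with $m^2+3k$ mistakes replaces a randomized
one with $2m(m-1)+6k$ expected mistakes. In the stochastic setting, we dispense
with Feature Influence and with the estimation of feature frequencies.

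\section{Related work}

\citet{DDRS18} introduced the model, and the method of attaching a conjunction
to a representative example. \citet{DS20} allowed exceptions, and discarded
conjunctions that reach length $m$. The closest work is \citet{Sabato23}, whose
analysis is the simplest that we know of for a bound of order $m^2+mk$. We take
from these papers the form of the rules, and the observation that a rule built
from correct feedback contains its component and needs at most $m-1$ features.
We also claim no novelty for starting a conjunction with the first feature
received. Our contribution to the main bound is the fixed-order formulation and
the count that it allows.

For general teacher classes, \citet{BLS25} obtain robustness by restarting a
noiseless learner. In the component model this gives $O(m^2(k+1))$ mistakes.
The principle that a corrupted round damages only one part of the learner, which
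is present in \citet{Sabato23}, is also used by \citet{LPSU26} for learning via
debate. Our parameter-free algorithm uses a variant of the universal restart
schedule of \citet{LSZ93}. Our stochastic algorithm indexes experts by tuples of
rounds, a device familiar from sample compression \citep{LW86} and from agnostic
online learning \citep{BPS09}.

\section{Setting and Preliminaries}\label{sec:setting}

A \emph{representation} of size $m$ is a cover of the domain $\cX$ by $m$ sets,
called \emph{components}, on each of which the target labeling $c^*$ is constant.
For each $x$, fix a component $G(x)$ that contains it. A \emph{feature} is a
Boolean function on $\cX$. For any two components with different labels, some
feature is true on all of the first and false on all of the second. The learner
does not know the representation, but it can evaluate features that it has
received.

In round $0$, the learner is given a labeled example $(x_0,y_0)$. In round
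$t\ge1$, it sees $x_t$, chooses an earlier example $\hat x_t$ as its
\emph{explanation}, and predicts the label that was observed for $\hat x_t$.
It then learns the teacher's label $y_t$. If the prediction differs from $y_t$,
the round is a \emph{mistake}, and the teacher also supplies a feature $\phi_t$.
Round $t\ge0$ is \emph{valid} if $y_t=c^*(x_t)$ and, when a feature is supplied,
\begin{equation}\label{eq:valid}
  \phi_t \text{ is true on all of } G(x_t)
  \text{ and false on all of } G(\hat x_t).
\end{equation}
Any other round is an \emph{exception}. Thus, as in \citet{Sabato23} and
\citet{BLS25}, an exception is a departure from the representation in the label
or in the feature. App.~\ref{app:lenient} treats a convention that is more
lenient toward the teacher.

\section{Algorithms for the adversarial setting}

Throughout this section, the stream is arbitrary, and it has at most $k$
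exceptions with respect to some representation of size $m$.
Sec.~\ref{sec:alg} states the main bound and Sec.~\ref{sec:proof} proves it.
Sec.~\ref{sec:sr} returns to \sr, and Sec.~\ref{sec:unique} considers unique
labels.

\subsection{A cascade of rules}\label{sec:alg}

The algorithm \casc\ (Cascade DFF), given in Alg.~\ref{alg:cascade}, has rules
numbered $1,2,\ldots$. Rule $i$ consists of a representative $x_{r_i}$, initially
$x_0$, and a list $C_i$ of features, initially empty. The rule \emph{accepts} $x$
if $|C_i|<m$ and all the features in $C_i$ are true on $x$. Each example goes to
the first rule that accepts it. A rule that has not yet erred accepts everything,
so such a first rule exists, and only the rules that have erred need to be stored.

\begin{algorithm}[ht]
\caption{\casc: A cascade of rules for the adversarial setting}
\label{alg:cascade}
\begin{algorithmic}[1]
\Require Number of components $m$.
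\State Receive $(x_0,y_0)$. For all $i\ge1$, let $r_i\gets0$ and let $C_i$ be empty.
\For{$t=1,2,\ldots$}
  \State Receive $x_t$, and let $i$ be the first rule that accepts it.
  \State Predict $y_{r_i}$ with explanation $x_{r_i}$.
  \If{the prediction is wrong}
    \If{$C_i$ is empty} append $\phi_t$ to $C_i$ and set $r_i\gets t$.
    \Else\ append $\neg\phi_t$ to $C_i$.
    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
If the stream has at most $k$ exceptions with respect to some representation of
size $m$, then \casc\ makes at most $m(m-1)+mk$ mistakes.
\end{thm}

Knowledge of $m$ can be traded for a single logarithmic factor.

\begin{thm}\label{thm:free}
Under the same assumption, a deterministic algorithm that knows neither $m$ nor
$k$ makes at most $2m(m+k)\log_2(4m(m+k))$ mistakes.
\end{thm}

The proof is in App.~\ref{app:free}. For $U:=m(m-1)+mk\ge1$, this bound is at
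most $4U\log_2(8U)$, compared with $32U\log^2(8U)$ in
\citet[Theorem~2]{Sabato23}. If $U=0$, all labels agree and there are no mistakes.

\subsection{Bounding the mistakes of \casc}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each mistake lengthens the list of the rule that made it, so no rule errs more
than $m$ times. Call a rule \emph{clean} if it errs at some point of the run, but
never in an exception round. At most $k$ rules err in exception rounds. It
therefore suffices to show that at most $m-1$ rules are clean.

Consider a clean rule. Let $x$ be the example on which it first errs, and call
$G:=G(x)$ its \emph{home}. By~\eqref{eq:valid}, each feature appended to its list
is true on all of $G$, and shuts out an entire component that the rule had not yet
shut out. This component is $G(x_0)$ for the first feature, so $G\ne G(x_0)$. For
a later feature $\neg\phi_t$ it is $G(x_t)$, whose member $x_t$ the rule has just
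accepted. Hence the list never has more than $m-1$ features, and the rule accepts
all of $G$ throughout the run. No example from $G$ reaches a later rule, so no
later rule has home $G$. The clean rules thus have distinct homes, none of which
is $G(x_0)$.
\end{proof}

The proof gives more at no extra cost. The $j$-th clean rule never sees an example
from the $j-1$ earlier homes, and none of these is $G(x_0)$. So it errs at most
$m-j$ times, and \casc\ makes at most $\binom m2+mk$ mistakes.

\subsection{The mistake bound of \sr}\label{sec:sr}

\sr\ starts with no rules. It predicts with any rule whose conjunction is
satisfied by $x_t$. If that rule errs, it is extended by $\neg\phi_t$, and it is
deleted if its length reaches $m$. When no rule is satisfied, \sr\ predicts $y_0$
with explanation $x_0$. If this is wrong, it creates a rule with representative
$x_t$ and an \emph{empty} conjunction. Apart from the choice among satisfied
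rules, discarding $\phi_t$ at this point is its only difference from \casc.

\begin{prop}\label{prop:sr}
\sr\ makes at most $m(m-1)+mk$ mistakes in rounds in which it predicts with a
rule, and at most $m(m-1)+(m+1)k$ mistakes in total. For $m=2$, the second bound
is attained for every $k$.
\end{prop}

\begin{proof}
Regard the mistake that creates a rule as its first error, and define clean rules
and homes as above. As before, a clean rule gets at most $m-1$ features and accepts
its home from its creation on. No further rule is created from that home, so there
are at most $m$ clean rules. There are at most $k$ other rules, with at most $m$
features each. This gives the first bound. Creation adds one mistake per rule.
If round $0$ is valid, then no clean rule has home $G(x_0)$, since this component
has label $y_0$. The total is then at most $(m-1)m+k(m+1)$. Otherwise it is at most
$m\cdot m+(k-1)(m+1)$, which is smaller.

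For tightness, take two disjoint infinite components $A,B$ with different labels,
with $x_0\in A$, and allow all features. A valid example from $B$ causes a mistake
and creates an empty rule. A valid example from $A$ causes a mistake and extends
the rule. A new example from $B$, mislabeled by the teacher, causes a third mistake
and deletes the rule. Repeating these three rounds $k$ times, and then the first
two once more, forces $3k+2$ mistakes.
\end{proof}

Since $3k+2>2k+2$ for $k\ge1$, the bound of Theorem~\ref{thm:main} does not hold
for the unmodified \sr.

\subsection{A deterministic algorithm for the restricted model}\label{sec:unique}

When no two components share a label, an exception costs only a constant number
of mistakes.

\begin{thm}\label{thm:unique}
If the stream has at most $k$ exceptions with respect to a representation with $m$
distinctly labeled components, then Alg.~\ref{alg:unique} makes at most $m^2+3k$
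mistakes.
\end{thm}

This is at most the bound $2m(m-1)+6k$ of \citet[Theorem~7]{Sabato23}, except in
the mistake-free case $m=1$, $k=0$. The idea is to replace rules, which can absorb
$m$ mistakes, with \emph{items} that can absorb only three. An item starts as a
\emph{witness}, which is a labeled example. It may then become a \emph{record}
$(\phi,a,b)$, consisting of a feature and two labels, and it may finally be
deleted. The record \emph{vetoes} $b$ on examples that satisfy $\phi$, and vetoes
$a$ on all other examples.

\begin{algorithm}[ht]
\caption{A deterministic parameter-free algorithm for unique labels}
\label{alg:unique}
\begin{algorithmic}[1]
\State Receive $(x_0,y_0)$. Start with no items.
\For{$t=1,2,\ldots$}
  \State Receive $x_t$.
  \If{there is a witness $(\hat x,\hat y)$ such that no record vetoes $\hat y$ on $x_t$}
    \State Predict $\hat y$ with explanation $\hat x$.
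    \If{the prediction is wrong} turn this witness into the record $(\phi_t,y_t,\hat y)$.
    \EndIf
  \Else
    \State Predict $y_0$ with explanation $x_0$.
    \If{the prediction is wrong}
      \If{some record vetoes $y_t$ on $x_t$} delete one such record.
      \Else\ add the witness $(x_t,y_t)$.
      \EndIf
    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Consider any finite run. Each mistake creates, converts or deletes exactly one
item. At most $k$ items undergo one of these steps in an exception round, and they
account for at most $3k$ mistakes. Call the other items clean.

In a clean record $(\phi,a,b)$, the feature $\phi$ is true on the component labeled
$a$ and false on the one labeled $b$. On these two components, the record always
vetoes the wrong one of $a,b$ and never the right one. So it is never deleted, and
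it prevents any later clean record for the pair $\{a,b\}$. Hence at most $\binom m2$
clean items become records, and each accounts for two mistakes.

The remaining clean items are still witnesses at the end, and each accounts for one
mistake. A witness is added only when its label is not vetoed and the labels of all
current witnesses are. So coexisting witnesses have distinct labels, and at most $m$
of them are clean. The total is at most $3k+2\binom m2+m=m^2+3k$.
\end{proof}

\section{The stochastic setting --- a direct route to the exception rate}

Suppose now that the triples $(x_t,y_t,E_t)$ are i.i.d., where $E_t\in\{0,1\}$ marks
an exception and $\mathbb P[E_t=1]\le\epsilon$. If $E_t=0$, then $y_t=c^*(x_t)$.
We require~\eqref{eq:valid} only when neither $x_t$ nor its explanation is marked.
The \emph{mistake rate} is the fraction of the rounds $1,\ldots,n$ that are mistakes.

\begin{thm}\label{thm:stoch}
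Let $\alpha,\delta\in(0,1)$, $\gamma:=\alpha/(4m)$ and
$T:=2\lceil\gamma^{-2}\ln(3m^2/\delta)\rceil$. There is a randomized algorithm that,
given $m,\alpha,\delta$ and $n$, has a mistake rate of at most $\epsilon+\alpha$ with
probability at least $1-\delta$, whenever
\[
  n\ \ge\ \frac{4T}{\alpha}+\frac{8m^2\ln T}{\alpha^2}
  \ =\ O\!\left(\frac{m^2\log(2m/\delta)}{\alpha^3}\right).
\]
\end{thm}

\citet[Corollary~13]{Sabato23} states the length
$\tilde O((m^4+\log(1/\delta))/\alpha^3)$. The length that its proof provides is of
order $m^4\log(2m/(\alpha\delta))/\alpha^3$, so the $\tilde O$ there hides a factor of
$\log(1/\delta)$ on the first term. Theorem~\ref{thm:stoch} improves this length by a
factor of $m^2$; it too is multiplicative in $\log(1/\delta)$. Neither algorithm is
computationally efficient.

We use one standard result \citep[Corollary~4.2]{CBL06}. For any finite family $\cH$
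of predictors and any fixed labeled sequence of known length $n'$, with probability at
least $1-\delta'$ the randomized exponentially weighted forecaster makes at most
\begin{equation}\label{eq:regret}
  \sqrt{n'\ln|\cH|/2}+\sqrt{n'\ln(1/\delta')/2}
\end{equation}
more mistakes than the best member of $\cH$.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
The algorithm has two stages.
\begin{enumerate}
\item For $t\le T$, predict $y_{t-1}$ with explanation $x_{t-1}$. If the prediction is
correct, let $\phi_t$ be the constant feature \true.
\item For every $m\times m$ array $\tau$ with entries in $\{1,\ldots,T\}$, define
$h_\tau(x):=y_{\tau(i,1)}$, where $i$ is the first row such that
$\phi_{\tau(i,1)},\ldots,\phi_{\tau(i,m)}$ are all true on $x$. If there is no such row,
let $h_\tau(x):=y_0$. Run the forecaster with these $T^{m^2}$ predictors on the rest of
the stream. They output only observed labels, so an explanation is always available.
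\end{enumerate}

Call a component $G$ \emph{heavy} if $\mathbb P[G(x_t)=G,\ E_t=0]\ge\gamma$. Call round
$t$ \emph{good} if $E_t=0$ and $G(x_t)$ is heavy. A round fails to be good with
probability at most $\epsilon+m\gamma=\epsilon+\alpha/4$. By Hoeffding's inequality,
with probability at least $1-\delta/3$ there are at most
$(\epsilon+\alpha/4)n+\sqrt{n\ln(3/\delta)/2}$ such rounds.

For heavy components $G,G'$, possibly equal, let $t(G,G')$ be an even $t\le T$ such that
$G(x_t)=G$, $G(x_{t-1})=G'$ and $E_t=E_{t-1}=0$. The even values of $t$ qualify
independently, each with probability at least $\gamma^2$. So all the indices $t(G,G')$
exist with probability at least $1-m^2e^{-\gamma^2T/2}\ge1-\delta/3$. The feature
$\phi_{t(G,G')}$ is true on $G$, and it is false on $G'$ if their labels differ. Let
$\tau$ be the array of these indices, with rows $G$ and columns $G'$, padded to size
$m\times m$ by repeating rows and columns. An example from a heavy component satisfies
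its own row and no row with a different label. Thus $h_\tau$ is correct in every good
round. (If no component is heavy, this holds vacuously for any $\tau$.)

Apply~\eqref{eq:regret} with $\delta'=\delta/3$, conditioned on the stream and on
Stage~1. With probability at least $1-\delta$ overall, the mistake rate is at most
\[
  \epsilon+\frac\alpha4+\frac Tn+\sqrt{\frac{m^2\ln T}{2n}}
  +\sqrt{\frac{2\ln(3/\delta)}{n}}.
\]
Each of the last three terms is at most $\alpha/4$ by the choice of $n$; for the last
one, use $n\ge T\ge32\ln(3/\delta)/\alpha^2$.
\end{proof}

\section{Conclusions}

All three adversarial bounds come from one count. Each mistake is charged to a single
rule or item that can absorb only a few mistakes. At most $k$ of these are ever affected
by an exception, and the others can be analyzed as if the teacher were perfect. Two
questions of \citet{Sabato23} are not settled here: whether $O(m^2+k)$ mistakes suffice
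when components share labels, and whether an efficient algorithm can approach the
exception rate.

\appendix

\section{A parameter-free algorithm}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $d_i$ be the largest power of two that divides $i$. Run \casc, replacing the
acceptance condition $|C_i|<m$ with $|C_i|<d_i$. Rule $i$ now errs at most $d_i$ times.
The argument of Sec.~\ref{sec:proof} applies unchanged to clean rules with $d_i\ge m$, so
at most $m-1+k$ rules with $d_i\ge m$ ever err.

Let $q$ be the power of two with $m<q\le2m$. The rules $q,2q,\ldots,(m+k)q$ all have
$d_i\ge q$, so one of them never errs. That rule accepts everything, and no rule beyond
it is reached. With $N:=2m(m+k)$, the number of mistakes is therefore at most
\[
  \sum_{i=1}^N d_i\ \le\ \sum_{j=0}^{\lfloor\log_2N\rfloor}2^j\lfloor N/2^j\rfloor
  \ \le\ N\log_2(2N). \qedhere
\]
\end{proof}

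\section{Exceptions used as explanations}\label{app:lenient}

Following \citet{DS20}, one may let the teacher return an arbitrary feature whenever the
explanation comes from an exception round, without counting this as a further exception.
Proposition~\ref{prop:sr} and Theorems~\ref{thm:unique} and~\ref{thm:stoch} hold unchanged
under this convention, since their proofs use~\eqref{eq:valid} only for pairs of
non-exceptions. The same is true of Theorems~\ref{thm:main} and~\ref{thm:free} if round $0$
is valid.

For Theorem~\ref{thm:free}, this proviso can be removed by storing \true\ in place of the
first feature of each rule. A clean rule then has at most $m$ entries, so if $d_i>m$ it
accepts its home throughout the run. If round $0$ is valid, its home is not $G(x_0)$,
because its label is not $y_0$. Otherwise only $k-1$ exceptions remain. In both cases at
most $m-1+k$ rules with $d_i>m$ err, and the second paragraph of the proof in
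App.~\ref{app:free} applies as written.

For Theorem~\ref{thm:main}, no algorithm can remove the proviso for all $m$ and $k$ under
this convention. Let $m=k=1$, so that the bound is $1$, and let $y_0\ne y_1$. Round $1$ is
necessarily a mistake. Either of the rounds $0,1$ could be the exception, so $y_2$ can be
either of the two labels, and a second mistake cannot be ruled out.

\end{document}
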